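# Average-Case Rates for End-to-End Causal Effect Estimation on Markov Equivalence Classes: Two Levels Versus Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Every causal effect that a given partial ancestral graph (PAG) identifies can be estimated at rate $N^{-1/2}$ from $N$ discrete samples, under positivity. We ask whether this rate survives when the PAG is learned from the same samples. Worst-case guarantees are known to be impossible, so we average over parameters. We consider a fixed set of discrete variables, parentless latent confounders, and probability tables that are bounded away from zero and drawn from a bounded density.

The answer depends on the number of levels per variable. Suppose there are at least five observed variables and the prior covers all directed acyclic graphs on them. If the treatment, the outcome and one covariate are binary, the optimal root-mean-square error is $N^{-1/4+o(1)}$. If all variables, latent ones included, have at least three levels, it is of order $N^{-1/2}$, and learning the PAG costs nothing to first order.

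Both upper bounds follow from a volume estimate that holds in every diagram. With at least $k$ levels per variable, a dependence that further conditioning cannot remove falls below $\delta$ with probability at most $\delta^{k(k-1)/2-o(1)}$. An example shows that this exponent is sharp for every $k$.

## 1. Introduction

An analyst who has observational data and no causal graph can proceed in three stages. Structure learning yields a Markov equivalence class, represented by a PAG (Zhang, 2008). The IDP algorithm decides whether that class determines the effect $P_x(y)$ (Jaber et al., 2019). The resulting expression is then estimated. Jung, Tian and Bareinboim (2021) supplied the last stage for discrete variables with DML-IDP, a $\sqrt N$-consistent double machine learning estimator, and proposed the three stages as an end-to-end method. Their theorems treat the PAG as given.

The guarantee cannot extend uniformly to a learned PAG, because dependences can be arbitrarily weak (Robins et al., 2003). One response is to assume weak dependences away (Zhang & Spirtes, 2003). Another is to measure how much they lengthen honest confidence intervals (Zhao, 2026). A third is to argue that they are rare. Meek (1995) showed that unfaithful discrete parameters have measure zero, and Boeken et al. (2024) extended this typicality to other model classes. These results give no rate.

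The closest quantitative work concerns Gaussian models without latent variables. Uhler et al. (2013) bounded the volume of nearly unfaithful parameters, and Lin et al. (2014) computed its exponent for several families of graphs. Klimova et al. (2015) studied a discrete analogue for hypergraph models. To our knowledge, no sharp exponent was known across discrete diagrams with confounding, and the end-to-end estimation rate was open.

$$
\begin{aligned}
H_0&:\quad R_1\to S\leftarrow R_2,\qquad S\to X\to Y\\
H_1&:\quad R_1\to S\leftarrow R_2,\qquad S\to Y\to X
\end{aligned}
$$

*Figure 1: The PAG of $H_0$ gives $P_x(y)=P(y\mid x)$. The PAG of $H_1$ gives $P_x(y)=P(y)$.*

Figure 1 shows why the exponent matters. When the edge out of $S$ is weaker than $N^{-1/2}$, the data cannot distinguish the two diagrams, although their effects are far apart. For binary variables, one parameter must be small for this to happen. For ternary variables, four must be. The main difficulty is to exclude much likelier failures in other diagrams, where paths can cancel and weak links multiply.

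Under the sampling model of Section 2, our contributions are the following.

1. **A lower bound.** With a binary treatment, outcome and covariate, and a prior that covers Figure 1, every estimator has root-mean-square error $\Omega(N^{-1/4})$ (Theorem 1).
2. **A sharp volume exponent.** With at least $k$ levels per variable, a family of dependences that determines the PAG has exponent at least $\binom k2$ in every diagram. This value is attained (Theorem 2, Proposition 2).
3. **Matching estimators.** Learning the PAG adds at most $N^{-k(k-1)/4+o(1)}$ to the mean squared error of any $[0,1]$-valued estimator, including truncated DML-IDP (Theorem 3). For $k=2$ this matches the lower bound's exponent. For $k\ge3$ it is $o(1/N)$.

Appendix A contains analytic tools, and Appendix B contains the proofs.

## 2. Preliminaries

Capital letters denote variables, lower-case letters their values, and bold letters sets. The variables and their finite alphabets stay fixed as $N\to\infty$.

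**Structural Causal Models.** A *diagram* $H$ is a directed acyclic graph (DAG) over observed variables $\mathbf V$ and latent variables $\mathbf U$. Latent variables have no parents and may have any number of children. The parameter $\theta$ consists of one conditional probability table $\theta_W(w\mid pa)$ for each vertex $W$. The data are $N$ independent draws from the induced law $P$ of $\mathbf V$.

**Assumption 1 (Levels).** *Every observed or latent variable has at least $k\ge2$ levels.*

We write $n=k-1$ and $K=\binom k2$, and we label the first $k$ levels $0,\dots,n$.

**Assumption 2 (Positivity).** *The parameter lies in the set $\Theta_H$ of tables whose entries are all at least $\epsilon$. Here $\epsilon>0$ is smaller than the reciprocal of every alphabet size.*

This is a structural version of the positivity assumption of Jung et al. (2021). It implies $P(\mathbf v)\ge\epsilon^{|\mathbf V|}$.

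**Assumption 3 (Random parameters).** *A prior draws $H$ from a finite list and then draws $\theta$ from a bounded Lebesgue density on $\Theta_H$.*

The prior is *rich* if every DAG on $\mathbf V$ without latent variables has positive probability and a density bounded below on $\Theta_H$. A rich prior may also include confounded diagrams. Only the lower bounds use richness.

**Partial Ancestral Graphs.** Two diagrams are Markov equivalent if they have the same d-separations among observed variables. We write $G$ for the PAG representing the class of $H$. A *triple* $(A,B\mid\mathbf C)$ consists of distinct $A,B\in\mathbf V$ and a set $\mathbf C\subseteq\mathbf V\setminus\{A,B\}$. Its *dependence* is

$$
\Delta(A,B\mid\mathbf C)=\max_{a,a',b,b',\mathbf c}\big|P(a,b,\mathbf c)P(a',b',\mathbf c)-P(a,b',\mathbf c)P(a',b,\mathbf c)\big|.
$$

It vanishes exactly when $A$ and $B$ are independent given $\mathbf C$.

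**Definition 1 (Persistent triple).** The triple $(A,B\mid\mathbf C)$ is *persistent* in $H$ if no set $\mathbf C'$ with $\mathbf C\subseteq\mathbf C'\subseteq\mathbf V\setminus\{A,B\}$ d-separates $A$ and $B$.

Every diagram has the same observed separations as some maximal ancestral graph (Richardson & Spirtes, 2002). The following result on such graphs therefore applies to diagrams.

**Proposition 1** (Hu & Evans, 2020, Thm. 3.2 and Prop. 3.3)**.** *Consider the family of sets $\mathbf T\subseteq\mathbf V$ such that $\{A,B\}\subseteq\mathbf T\subseteq\mathbf C\cup\{A,B\}$ for some separated triple $(A,B\mid\mathbf C)$. Two graphs are Markov equivalent if and only if they have the same family.*

A set $\mathbf T$ is in this family exactly when $(A,B\mid\mathbf T\setminus\{A,B\})$ is not persistent for some $A,B\in\mathbf T$. Hence the persistent triples determine $G$.

**Risk.** Fix distinct $X,Y\in\mathbf V$ and values $x,y$, and put $\psi=P_x(y)$. Let $\mathcal I$ be the event that $G$ identifies $\psi$. The risk of an estimator $T_N$ is

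$$
\mathcal R(T_N)=\mathbb E\big[(T_N-\psi)^2\,1_{\mathcal I}\big].
$$

Expectations and probabilities are over the prior and the data. No loss is charged for non-identifiable effects.

## 3. Lower Bounds for End-to-End Estimation

The following bounds apply to all estimators, including those that know the prior.

**Theorem 1 (Lower bounds).** *Let Assumptions 1–3 hold, let $|\mathbf V|\ge5$, and let the prior be rich. There is $c>0$ such that, for all large $N$ and every estimator $T_N$:*

1. *$\mathcal R(T_N)\ge c/N$.*
2. *If $X$, $Y$ and a third observed variable are binary, then*
$$
\Pr\big(\mathcal I\text{ and }|T_N-\psi|\ge c\big)\ge cN^{-1/2},
\qquad\text{so}\qquad
\mathcal R(T_N)\ge c^3N^{-1/2}.
$$

The proof uses only the two diagrams in Figure 1, which are unconfounded and have PAGs that identify the effect. Part 2 is compatible with $\sqrt N$-consistency at each faithful parameter. The loss comes from a shrinking set of parameters on which the error stays large.

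## 4. The Volume of Weak Dependences

To match Theorem 1, we must control weak dependences in an arbitrary diagram. We first show that every persistent triple has a connecting path of a special form.

**Lemma 1 (Routes).** *If $(A,B\mid\mathbf C)$ is persistent in $H$, then $H$ contains a path with distinct vertices*

$$
A=Z_0\leftarrow\cdots\leftarrow Z_p\to Q_1\leftarrow Z_{p+1}\to\cdots\to Q_q\leftarrow Z_{p+q}\to\cdots\to Z_r=B,
$$

*where $p,q\ge0$ and $r\ge p+q$. The middle part consists of the $q$ colliders $Z_{p+i-1}\to Q_i\leftarrow Z_{p+i}$. No $Z_j$ lies in $\mathbf C$. Each $Q_i$ has a directed path to $\mathbf C$, possibly of length zero, that contains no $Z_j$.*

**Theorem 2 (Volume bound).** *Under Assumptions 1 and 2, let $(A,B\mid\mathbf C)$ be persistent in $H$. For every $0<\lambda<K$,*

$$
\int_{\Theta_H}\Delta(A,B\mid\mathbf C)^{-\lambda}\,d\theta<\infty .
$$

*Consequently, the set $\{\theta\in\Theta_H:\Delta(A,B\mid\mathbf C)\le\delta\}$ has volume $O(\delta^\lambda)$.*

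The exponent does not depend on the size of the diagram, the length of the route or the number of competing paths. The proof integrates out one table at a time along the route. It tracks a weighted product of singular values of the current probability matrix.

**Illustration 1 (A collider opened by its descendant).** Take $A\to Q\to D\to B$ with a latent confounder $Q\leftarrow U\to B$. The triple $(A,B\mid\{D\})$ is persistent, and its route is $A\to Q\leftarrow U\to B$. Integrating out the tables of $Q$ and $B$ leaves signed contrasts that measure the influence of $Q$ on $D$. A second stage integrates out the table of $D$, using several of its levels together.

A lone edge between two $k$-level variables has exponent $(k-1)^2$. Several partial losses of rank can be likelier than one total loss, and this accounts for the smaller value $K$.

**Proposition 2 (Sharpness).** *Let all variables have exactly $k$ levels in the diagram*

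$$
A\to Q\leftarrow B,\qquad Q\to D_1\to\cdots\to D_{k-1}.
$$

*The triple $(A,B\mid\{D_{k-1}\})$ is persistent, and $\{\theta\in\Theta_H:\Delta\le\delta\}$ has volume $\Omega(\delta^K)$ as $\delta\to0$. In particular, the integral in Theorem 2 diverges at $\lambda=K$.*

The rank count behind this example is known from the study of vanishing matrix products (Aoyagi & Watanabe, 2005; Lehalleur & Rimányi, 2024). Theorem 2 does not follow from that work, since the table of $(A,B)$ in a general diagram is not a matrix product.

## 5. End-to-End Estimators

Let $\widehat\Delta$ be the dependence computed from empirical frequencies, and put $t_N=(\log N)/\sqrt N$.

**Definition 2 (End-to-end estimator).** For each PAG $G'$ that identifies $\psi$, fix a $[0,1]$-valued estimator $T_N^{G'}$, such as DML-IDP truncated to $[0,1]$.

1. Mark $(A,B\mid\mathbf C)$ if $\widehat\Delta(A,B\mid\mathbf C')>t_N$ for every $\mathbf C'$ with $\mathbf C\subseteq\mathbf C'\subseteq\mathbf V\setminus\{A,B\}$.
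2. Let $\widehat G$ be the PAG whose persistent triples are exactly the marked ones, if it exists.
3. Return $T_N^{\widehat G}$. Return $1/2$ if $\widehat G$ does not exist or does not identify $\psi$.

The procedure does not use the prior, $\epsilon$ or the latent alphabets. We compare it with the oracle estimator $T_N^G$, which is told the true PAG.

**Theorem 3 (Cost of learning the PAG).** *Under Assumptions 1–3, for every $0<\lambda<K$,*

$$
\big|\mathcal R(T_N^{\widehat G})-\mathcal R(T_N^G)\big|\le\Pr(\widehat G\ne G)=O(N^{-\lambda/2}).
$$

*If $T_N^G$ is the truncated empirical plug-in of the IDP expression, then $\mathcal R(T_N^G)=O(1/N)$.*

**Corollary 1 (Optimal rates).** *Let Assumptions 1–3 hold, let $|\mathbf V|\ge5$, and let the prior be rich.*

1. *If $X$, $Y$ and a third observed variable are binary, then $\inf_{T_N}\mathcal R(T_N)^{1/2}=N^{-1/4+o(1)}$.*
2. *If $k\ge3$, then $\inf_{T_N}\mathcal R(T_N)^{1/2}=\Theta(N^{-1/2})$. Moreover, every estimator of Definition 2 has the risk of its oracle version up to $o(1/N)$.*

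**Illustration 2 (DML-IDP with a learned PAG).** With $k=3$, end-to-end DML-IDP equals its oracle version except with probability at most $N^{-3/2+o(1)}$. With $k=2$, the bound is $N^{-1/2+o(1)}$. An exceptional event of the latter size does not change the exponent of a root-$N$ mean absolute error. By Theorem 1, it can dominate the mean squared error of every method.

## 6. Conclusions

For positive discrete models with random parameters, we determined how far root-$N$ estimation extends from a given PAG to a learned one. Three binary variables can force the exponent $1/4$, and no diagram forces a smaller one. Three levels per variable restore the oracle risk to first order.

The results have limits. Constants depend on the diagrams, and the learner takes at least exponential time in $|\mathbf V|$. We have not determined the $N^{o(1)}$ factor in the binary case or classified all mixed alphabets. For $k\ge3$, we proved that $K$ is sharp for the volume bound, but not that it is the best exponent for recovering the PAG.

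# Appendix

## A. Analytic Tools

Fix $\tau\in(0,1)$ and set $0^{-\tau}=\infty$. In this section, $\lesssim$ hides constants that depend only on $\tau$, dimensions, degrees, domains and the stated bounds. In the proof of Theorem 2, these depend only on $H$, the alphabets, $\epsilon$ and $\tau$.

Write $s_1\ge s_2\ge\cdots$ for the singular values of a matrix, and put $\mathrm{vol}_m=s_1\cdots s_m$. Up to constants, $\mathrm{vol}_m$ is the largest absolute value of an $m\times m$ minor. Define

$$
\Phi_0=\prod_{i=1}^{n}s_i^{\,k-i}=\prod_{m=1}^n\mathrm{vol}_m,
\qquad
\Phi_1=\prod_{i=1}^{n}s_{i+1}^{\,k-i}=\prod_{m=2}^{k}\frac{\mathrm{vol}_m}{s_1}.
$$

Both are homogeneous of degree $K$. They satisfy $\Phi_0\le s_1^K$ and $\Phi_1\le s_2^K$.

**Lemma S.1.** *Consider a bounded number of polynomials $p_j$ of bounded degree on a fixed convex body. Some point $\xi$ of the body satisfies $|p_j(\xi)|\gtrsim\sup|p_j|$ for all $j$.*

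*Proof.* Discard the zero polynomials and normalize the others to have supremum 1. Their product is nonzero. Thus $\sup|\prod_jp_j|$ is a positive continuous function on a compact set of tuples, and it is bounded below. At a maximizer, every factor is at least as large in absolute value as the product. ∎

**Lemma S.2.** *Let $f_1,\dots,f_m$ be affine functions on a fixed ball, and let $e_1,\dots,e_m$ be directions of length $\lesssim1$. Then*

$$
\int\prod_i|f_i|^{-\tau}\lesssim\big|\det(\partial_{e_j}f_i)\big|^{-\tau}.
$$

*Proof.* Assume the determinant is nonzero. Gram–Schmidt gives orthonormal coordinates in which $f_i$ involves only the first $i$ coordinates. If $h_i$ is its $i$-th coefficient, then $\prod_i|h_i|\gtrsim|\det(\partial_{e_j}f_i)|$. Enlarge the ball to a cube. Integrate coordinates $m,m-1,\dots,1$ in turn, using $\int_{-R}^R|ht+b|^{-\tau}dt\lesssim|h|^{-\tau}$, which holds uniformly in $b$. ∎

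In the next lemma, the integration variables form blocks $\omega_a$, each ranging over a ball centered at zero. The matrix $M$ has rows $x_a$ and at least as many columns as rows. Each row of $J_a$ is the derivative of $x_a$ along some direction of length $\lesssim1$ in block $a$.

**Lemma S.3 (Integrating out one table).**

*(a) Suppose $M$ has rows $x_1,\dots,x_n$, each $x_a$ is an affine function of $\omega_a$ alone, and each $J_a$ has at least $n$ rows. Then $\int\Phi_0(M)^{-\tau}\lesssim\sum_a\Phi_0(J_a)^{-\tau}$.*

*(b) Suppose $M$ has rows $x_0,\dots,x_n$, each $x_a$ is an affine function of $\omega_a$ alone, and each $J_a$ has $k$ rows. Then $\int\Phi_1(M)^{-\tau}\lesssim\sum_a\Phi_1(J_a)^{-\tau}$.*

*(c) Suppose $M$ has rows $x_0,\dots,x_n$. For $a\ge1$, let $x_a$ be a linear function of $\omega_a$ alone, and let $J_a$ have $k$ rows. Let $x_0=w+\ell(\omega)$, where $w$ is constant and $\ell$ is linear in all the variables, which may include further blocks. Assume $s_1(M)\lesssim1$, $\|w\|\gtrsim1$ and $s_1(J_a)\gtrsim1$. Then $\int\Phi_1(M)^{-\tau}\lesssim\sum_{a\ge1}\Phi_1(J_a)^{-\tau}$.*

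The proof uses a product of leading principal minors. The squarefree leading term of this polynomial is familiar from Frobenius splitting (Knutson, 2009).

*Proof.* We may assume that the right-hand sides are finite. For vectors $g_1,g_2,\dots$ in the unit cube, define

$$
F(x_1,\dots,x_m)=\prod_{j=1}^m\det\big(\langle x_a,g_i\rangle\big)_{a,i\le j},
$$

with the empty product equal to 1. In (a) and (c), use Lemma S.1 to choose the $g_i$ so that every matrix $J_a[g_1\cdots g_m]$ has an $m\times m$ minor of size $\gtrsim\mathrm{vol}_m(J_a)$. This is possible because coordinate vectors recover all minors of $J_a$. In (c), also require $|\langle w,g_1\rangle|\gtrsim1$.

Expand each determinant in $F$ along its first row. The $m$ determinants are obtained from $(\langle x_1,g_i\rangle)_{i\le m}$ by a triangular matrix with determinant $\pm F(x_2,\dots,x_m)$. If $x_2,\dots,x_m$ do not involve $\omega_1$, Lemma S.2 gives

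$$
\int|F(x_1,\dots,x_m)|^{-\tau}d\omega_1\lesssim\mathrm{vol}_m(J_1)^{-\tau}\,|F(x_2,\dots,x_m)|^{-\tau}.\tag{A.1}
$$

*(a)* We have $\Phi_0(M)\gtrsim|F(x_1,\dots,x_n)|$. Iterating (A.1) bounds the integral by a constant times $\prod_a\mathrm{vol}_{n+1-a}(J_a)^{-\tau}$. The corresponding bound holds for each of the $n$ cyclic orders of the rows. The geometric mean of these bounds is $\prod_a\Phi_0(J_a)^{-\tau/n}$, which is at most the claimed sum.

*(b)* Every row is nonzero almost everywhere. Let $M^{(b)}$ consist of the rows other than $x_b$, projected onto $x_b^\perp$. Then

$$
\mathrm{vol}_{m+1}(M)\ge\|x_b\|\,\mathrm{vol}_m(M^{(b)}).
$$

If $x_b$ is a longest row, then $s_1(M)\le\sqrt k\,\|x_b\|$. Therefore

$$
\Phi_1(M)^{-\tau}\lesssim\sum_b\Phi_0(M^{(b)})^{-\tau}.
$$

In the $b$-th term, fix $\omega_b$ and apply (a). The projected derivative matrix $\bar J_a$ differs from $J_a$ by a matrix of rank at most one. Hence $s_i(\bar J_a)\ge s_{i+1}(J_a)$, and so $\Phi_0(\bar J_a)\ge\Phi_1(J_a)$. This bound does not depend on $\omega_b$, which proves (b).

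*(c)* Since $s_1(M)\lesssim1$, we have $\Phi_1(M)\gtrsim|F(x_1,\dots,x_n,x_0)|$. For any $f\ge0$, a change of variables gives

$$
\int f(\omega)\,d\omega\lesssim\int\!\!\int_1^2f(t\omega)\,dt\,d\omega .
$$

Scaling $\omega$ by $t$ multiplies the first $n$ determinants in $F$ by powers of $t$. The last determinant becomes $t^n(\alpha+\beta t)$, where $\alpha$ is its value with $w$ in place of $x_0$. We have

$$
\int_1^2|\alpha+\beta t|^{-\tau}dt\lesssim|\alpha|^{-\tau}.
$$

Indeed, the integrand is $\lesssim|\alpha|^{-\tau}$ if $|\beta|\le|\alpha|/4$, and otherwise the integral is $\lesssim|\beta|^{-\tau}$.

It therefore suffices to integrate $|F(x_1,\dots,x_n,w)|^{-\tau}$. By (A.1), this integral is

$$
\lesssim|\langle w,g_1\rangle|^{-\tau}\prod_{a=1}^n\mathrm{vol}_{k+1-a}(J_a)^{-\tau}.
$$

Take the geometric mean over the cyclic orders of $x_1,\dots,x_n$. To conclude, use $\prod_{m=2}^k\mathrm{vol}_m(J_a)=s_1(J_a)^n\,\Phi_1(J_a)\gtrsim\Phi_1(J_a)$. ∎

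## B. Proofs

### B.1. Proofs for Section 3

**Proof of Theorem 1.** We average Le Cam's two-point argument (Tsybakov, 2009) over the prior.

Let two laws $P,P'$ have all cells at least $\epsilon^{|\mathbf V|}$ and differ by at most $2c_0N^{-1/2}$ in each cell. For a small constant $c_0$, we have $N\,\mathrm{KL}(P,P')\le N\chi^2(P,P')\le1/2$. By Pinsker's inequality, the two sample laws are within total variation $1/2$. If their targets satisfy $|\psi-\psi'|\ge2d$, then

$$
\Pr\nolimits_P(|T_N-\psi|\ge d)+\Pr\nolimits_{P'}(|T_N-\psi'|\ge d)\ge\tfrac12.\tag{B.1}
$$

Use the diagrams of Figure 1, with all other variables isolated. In the PAG of $H_0$, the collider at $S$ and the unshielded non-colliders force $S\to X\to Y$. The edge $X\to Y$ is visible, because $S$ points into $X$ and is not adjacent to $Y$. It is also the only path between $X$ and $Y$. The empty set is therefore an adjustment set (Perković et al., 2018), and $\psi=P(y\mid x)$. In the PAG of $H_1$, the same rules force $Y\to X$, so $Y$ is not a possible descendant of $X$ and $\psi=P(y)$.

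*Part 1.* In $H_0$, let $\theta$ range over a small ball in the interior of $\Theta_{H_0}$. Pair it with the parameter obtained by moving mass $c_0N^{-1/2}$ to $\theta_Y(y\mid x)$ from another entry of the same row. Apply (B.1) with $d=c_0N^{-1/2}/2$ and integrate over the ball. Translation preserves volume and the prior density is bounded below. Thus an error of size $d$ has probability bounded below by a constant.

*Part 2.* Take $S$ binary, and relabel so that $x=y=1$. Parameterize both diagrams by $(\alpha,\mu,t)$, as follows.

- $\alpha$ collects the tables of all variables other than $X$ and $Y$.
- $\mu$ is the joint law of $(X,Y)$ given $S=0$.
- In $H_0$, $t=P(X=1\mid S=1)-P(X=1\mid S=0)$. In $H_1$, $t$ is the same contrast for $Y$.

Put $\beta=(1/2-\epsilon)/2$. Let $\mu^*$ have uniform marginals and $\mu^*(X=Y)=1/2+\beta$, and let $\alpha^*$ consist of uniform tables. In both diagrams, $(\alpha^*,\mu^*,0)$ is an interior point, and these are smooth coordinates near it. The prior densities in these coordinates are bounded below on a neighborhood of that point.

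At $t=0$ the two diagrams give the same law. At a common value of $(\alpha,\mu,t)$, their laws therefore differ by at most $2|t|$ in each cell. Their targets are

$$
\mu(Y=1\mid X=1)\qquad\text{and}\qquad\mu(Y=1)+tP(S=1).
$$

These differ by at least $\beta/2$ when $(\alpha,\mu)$ lies in a fixed small ball around $(\alpha^*,\mu^*)$, $|t|\le c_0N^{-1/2}$, and $N$ is large. This set has volume $\Omega(N^{-1/2})$. Integrating (B.1) over it with $d=\beta/4$ proves the claim. ∎

### B.2. Proofs for Section 4

**Proof of Lemma 1.** Let $\mathbf C'$ consist of the observed ancestors of $\{A,B\}\cup\mathbf C$ other than $A$ and $B$, where each vertex counts as its own ancestor. By persistence, some path $A=W_0,\dots,W_s=B$ is open given $\mathbf C'$. All its vertices are ancestors of $\{A,B\}\cup\mathbf C$. Its observed interior vertices therefore lie in $\mathbf C'$ and must be colliders. Its latent vertices have no parents, so they are forks.

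Say that a vertex *reaches* $A$ if it has a directed path to $A$, possibly of length zero, with no vertex in $\mathbf C$. Define reaching $B$ in the same way.

Suppose some vertex reaches both. Choose such a vertex and its two paths to have least total length. The paths then share only their first vertex, and they form a route with $q=0$.

Otherwise, let $W_i$ be the last vertex of the open path that reaches $A$. Let $W_j$ be the first later vertex that reaches $B$. If $W_{i+1}\to W_i$, then $W_{i+1}$ is latent or equals $B$. It is thus outside $\mathbf C$ and reaches $A$, a contradiction. So $W_i\to W_{i+1}$, and likewise $W_{j-1}\leftarrow W_j$.

Between $W_i$ and $W_j$, colliders and latent forks alternate, and none of them reaches $A$ or $B$. Attach the directed paths by which $W_i$ reaches $A$ and $W_j$ reaches $B$. They are disjoint from each other and from the vertices strictly between $W_i$ and $W_j$. This gives a path of the stated form with no $Z_j$ in $\mathbf C$.

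Each collider is an ancestor of $\{A,B\}\cup\mathbf C$ and reaches neither $A$ nor $B$. It therefore has a directed path to $\mathbf C$, which we stop at its first vertex in $\mathbf C$. This path contains no latent vertex. It contains no observed $Z$-vertex either, since every such vertex reaches $A$ or $B$. ∎

**Proof of Theorem 2.** Put $\tau=\lambda/K$. Fix a route from Lemma 1 and write $\mathbf Z=(Z_0,\dots,Z_r)$.

A *configuration* is a joint value of all vertices of $H$. A *tangent array* for a vertex $W$ is a function of $W$ and its parents, with values in $[-1,1]$, that sums to zero over the levels of $W$ for each value of the parents.

The route has $r$ moves, where move $j$ goes from $Z_j$ to $Z_{j+1}$. Each move *spends* one table:

- an upward move $Z_j\leftarrow Z_{j+1}$ spends $\theta_{Z_j}$;
- a collider move $Z_j\to Q\leftarrow Z_{j+1}$ spends $\theta_Q$;
- a downward move $Z_j\to Z_{j+1}$ spends $\theta_{Z_{j+1}}$.

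No table is spent twice, and all upward moves come first.

**Step 1: integrating along the route.** Fix the tables that are never spent, a value $\mathbf c$, and tangent arrays $\xi=(\xi_{Q_1},\dots,\xi_{Q_q})$. The *weight at stage $j$* of a configuration is the product of its table entries, with two changes. Each $Z$-table spent in moves $0,\dots,j-1$ is replaced by 1. Each $Q$-table spent in those moves is replaced by $\xi_Q$.

For $\mathbf z\in\{0,\dots,n\}^j$, define a matrix $M_j(\mathbf z)$ with rows $a\in\{0,\dots,n\}$ and one column for each level $b$ of $B$. Its $(a,b)$ entry is the total stage-$j$ weight of the configurations with

$$
(Z_0,\dots,Z_{j-1})=\mathbf z,\qquad Z_j=a,\qquad B=b,\qquad\mathbf C=\mathbf c .
$$

The entries of $M_0$ are $P(a,b,\mathbf c)$. Since $s_1(M_0)\gtrsim1$ and $\mathrm{vol}_2(M_0)\lesssim\Delta$,

$$
\Phi_1(M_0)\le s_2(M_0)^K\lesssim\Delta^K.\tag{B.2}
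$$

We claim that integration over the table spent in move $j$ gives

$$
\int\Phi_1(M_j(\mathbf z))^{-\tau}\lesssim\sum_{a=0}^n\Phi_1(M_{j+1}(\mathbf z,a))^{-\tau}.\tag{B.3}
$$

In each case we enlarge the domain to a product of balls and apply Lemma S.3 with $J_a=M_{j+1}(\mathbf z,a)$.

*Upward move.* Use the coordinates $\omega_a=\theta_{Z_j}(a\mid\cdot)$ for all levels $a\ne0$, so that $\theta_{Z_j}(0\mid\cdot)=1-\sum_{a\ne0}\omega_a$. For $1\le a\le n$, row $a$ is linear in $\omega_a$. Its derivative along $1[Z_{j+1}=v]$ is row $v$ of $J_a$. Row 0 is $w+\ell(\omega)$, where $w$ is obtained by replacing the table with 1.

No collider has been spent yet. The entries of $w$ and $J_a$ are therefore sums of products of numbers in $[\epsilon,1]$, and each of them has at least one nonempty sum. Hence $\|w\|\gtrsim1$ and $s_1(J_a)\gtrsim1$. All entries of $M_j(\mathbf z)$ are bounded, so part (c) applies.

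*Collider move.* Let $\omega_a$ be affine coordinates for the part of $\theta_Q$ with $Z_j=a$. Row $a$ is an affine function of this block alone. Since $Z_{j+1}$ is a parent of $Q$, the array $1[Z_{j+1}=v]\,\xi_Q$ is tangent. The derivative of row $a$ along its restriction to $Z_j=a$ is row $v$ of $J_a$. Part (b) applies.

*Downward move.* Let $\omega_a$ be the part of $\theta_{Z_{j+1}}$ with $Z_j=a$. Row $a$ is linear in $\omega_a$, which lies in the affine space of arrays whose sums over $Z_{j+1}$ equal 1.

Multiplying the rows by factors $t_a\in[1,2]$ changes $\Phi_1$ by a bounded factor. The map $(t_a,\omega_a)\mapsto t_a\omega_a$ into the linear span of the affine space is injective, with Jacobian bounded below. We may therefore integrate over balls in these linear spans instead. Each span contains the direction $1[Z_{j+1}=v]$, and the derivative along it is row $v$ of $J_a$. Part (b) applies. This proves (B.3).

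Since $Z_r=B$, each matrix $M_r$ is diagonal. For $\mathbf z\in\{0,\dots,n\}^{r+1}$, let $\gamma(\mathbf z,\mathbf c;\xi)$ be the total stage-$r$ weight of $\{\mathbf Z=\mathbf z,\ \mathbf C=\mathbf c\}$. These numbers are the diagonal entries. Put

$$
\Gamma(\mathbf z,\mathbf c)=\sup_\xi|\gamma(\mathbf z,\mathbf c;\xi)| .
$$

These quantities involve no spent table. By Lemma S.1, we can choose $\xi$ before integrating so that $|\gamma|\gtrsim\Gamma$ for every $\mathbf z$. Then $\Phi_1(M_r)\gtrsim\min_{\mathbf z}\Gamma(\mathbf z,\mathbf c)^K$.

Combine (B.2) and (B.3), and choose the best $\mathbf c$. This gives

$$
\int\Delta^{-\lambda}\,d\theta_{\rm spent}
\lesssim\min_{\mathbf c}\max_{\mathbf z}\Gamma(\mathbf z,\mathbf c)^{-\lambda}
\le\sum_\sigma\Big(\max_{\mathbf c}\Gamma(\sigma(\mathbf c),\mathbf c)\Big)^{-\lambda}.\tag{B.4}
$$

The sum is over the finitely many maps $\sigma$ from values of $\mathbf C$ to $\{0,\dots,n\}^{r+1}$. The last inequality holds because one such map selects a minimizing $\mathbf z$ for every $\mathbf c$. It remains to show that each summand is integrable.

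**Step 2: integrating below the colliders.** Fix $\sigma$. A *state* $(\mathbf L,\pi)$ has two parts:

- a vertex set $\mathbf L$ that contains all the $Q_i$ and none of the $Z_j$;
- an assignment $\pi$ of values to the vertices of $\mathbf L$, which may leave some $Q_i$ unassigned.

Let $\Omega_\pi$ be the set of configurations that agree with $\pi$ and satisfy $\mathbf Z=\sigma(\mathbf C)$. It is nonempty. Let $\Pi_{\mathbf L}$ be the product of the table entries of the vertices outside $\mathbf L$ whose tables were not spent in Step 1. Define

$$
\rho(\mathbf L,\pi)=\sup_{h,\xi}\Big|\sum_{\Omega_\pi}h(\mathbf C)\,\Pi_{\mathbf L}\prod_{W\in\mathbf L}\xi_W\Big|,
$$

where $|h|\le1$ and each $\xi_W$ is tangent. For $\mathbf L=\{Q_1,\dots,Q_q\}$ and empty $\pi$, we have $\rho\lesssim\max_{\mathbf c}\Gamma(\sigma(\mathbf c),\mathbf c)$. So it suffices to prove that $\rho^{-\lambda}$ is integrable for every state. We use induction on the number of unassigned vertices in $\mathbf L$.

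If there are none, take $h=1$ and choose each $\xi_W$ to equal 1 at the assigned level. The sum is then nonempty and all its terms are $\gtrsim1$. Hence $\rho\gtrsim1$.

Otherwise, take an unassigned collider $Q$ and follow its directed path from Lemma 1. Stop at the first vertex that lies in $\mathbf C$ or has a child in $\mathbf L$. This gives

$$
Q=D_0\to D_1\to\cdots\to D_l ,
$$

where $D_1,\dots,D_l$ lie outside both $\mathbf L$ and $\mathbf Z$.

The stopping rule lets us absorb any indicator $1[D_l=j]$ into an admissible factor. If $D_l\in\mathbf C$, we absorb it into $h$. Otherwise we absorb it into the tangent array of a child of $D_l$ in $\mathbf L$. By acyclicity, that child is not $Q$.

If $l=0$, this shows that assigning $Q$ the value 0 does not increase $\rho$, and the induction hypothesis applies.

Suppose $l\ge1$, and put $\mathbf L'=\mathbf L\cup\{D_1,\dots,D_l\}$. Fix all remaining tables except those of $D_1,\dots,D_l$. For $\mathbf d\in\{1,\dots,n\}^{l+1}$, let $\pi_{\mathbf d}$ extend $\pi$ by $(D_0,\dots,D_l)=\mathbf d$.

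At an assigned vertex, a tangent array enters only through one level. There it is an arbitrary $[-1,1]$-valued function of the parents. By Lemma S.1, we can therefore choose $h$, tangent arrays $\xi_W$ for $W\in\mathbf L\setminus\{Q\}$, and $[-1,1]$-valued functions $\eta_i$ of the parents of $D_i$ such that, for all $\mathbf d$,

$$
\Big|\sum_{\Omega_{\pi_{\mathbf d}}}f\prod_{i=0}^l\eta_i\Big|\gtrsim\rho(\mathbf L',\pi_{\mathbf d}),
\qquad\text{where}\quad
f=h\,\Pi_{\mathbf L'}\prod_{W\in\mathbf L\setminus\{Q\}}\xi_W.\tag{B.5}
$$

These choices do not involve the tables of $D_1,\dots,D_l$.

For $0\le i\le l$ and $\mathbf e\in\{1,\dots,n\}^i$, define an $n\times n$ matrix $E_i(\mathbf e)$. For $a,j\in\{1,\dots,n\}$, its $(a,j)$ entry is

$$
\sum_{\Omega_\pi}1[(D_0,\dots,D_{i-1})=\mathbf e]\,\big(1[D_i=a]-1[D_i=0]\big)\,1[D_l=j]\;f\prod_{m=0}^{i}\eta_m\prod_{m=i+1}^{l}\theta_{D_m}.
$$

These matrices have three properties.

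1. The array $(1[Q=a]-1[Q=0])\eta_0$ is tangent, and $1[D_l=j]$ can be absorbed. Every entry of $E_0$ is therefore at most $\rho(\mathbf L,\pi)$ in absolute value. Hence $\Phi_0(E_0)\lesssim\rho(\mathbf L,\pi)^K$.

2. Let $i<l$, and fix the part of $\theta_{D_{i+1}}$ with $D_i=0$. Row $a$ of $E_i(\mathbf e)$ is then an affine function of the part with $D_i=a$ alone. Its derivative along $(1[D_{i+1}=v]-1[D_{i+1}=0])\eta_{i+1}$ is row $v$ of $E_{i+1}(\mathbf e,a)$. Lemma S.3(a) gives
$$
\int\Phi_0(E_i(\mathbf e))^{-\tau}\,d\theta_{D_{i+1}}\lesssim\sum_{a=1}^n\Phi_0(E_{i+1}(\mathbf e,a))^{-\tau}.
$$

3. Each $E_l(\mathbf e)$ is diagonal, and its diagonal entries are among the sums in (B.5). Hence $\Phi_0(E_l(\mathbf e))\gtrsim\min_{\mathbf d}\rho(\mathbf L',\pi_{\mathbf d})^K$.

Together they yield

$$
\int\rho(\mathbf L,\pi)^{-\lambda}\,d\theta_{D_1}\cdots d\theta_{D_l}\lesssim\sum_{\mathbf d}\rho(\mathbf L',\pi_{\mathbf d})^{-\lambda}.
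$$

Each state on the right has one fewer unassigned vertex, which completes the induction.

By (B.4) and Tonelli's theorem, $\Delta^{-\lambda}$ is integrable. Markov's inequality gives the volume bound. ∎

**Proof of Proposition 2.** Every conditioning set that contains $D_n=D_{k-1}$ opens the collider $Q$, so the triple is persistent.

Draw $\theta$ uniformly from $\Theta_H$. Let $\mathcal E_0$ be the $n$-dimensional space of zero-sum row vectors in $\mathbb R^k$. The table of $D_i$ acts on $\mathcal E_0$ as a bounded linear map $\Lambda_i$. The correspondence from tables to these maps is affine of full rank, and it sends the uniform table to zero. The $\Lambda_i$ are thus independent, with densities bounded below near zero.

We define subspaces $\mathcal E_i$ of dimension $n-i$ successively. Choose an orthonormal basis of $\mathcal E_{i-1}$, and let $\mathcal E_i$ be spanned by the $\Lambda_i$-images of all but its last vector. The dimension is correct almost surely.

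Given the earlier maps, the images of the basis have a joint density that is bounded below near zero, uniformly in the basis. The subspace $\mathcal E_i$ has codimension $i$ in $\mathcal E_0$. So, with conditional probability $\Omega(\delta^i)$, the last image lies within $\delta$ of $\mathcal E_i$. On that event, $\Lambda_i$ sends every unit vector of $\mathcal E_{i-1}$ to within $\delta$ of $\mathcal E_i$.

All $n$ events occur with probability $\Omega(\delta^{1+\cdots+n})=\Omega(\delta^K)$. Since $\mathcal E_n=\{0\}$, the composition of the $\Lambda_i$ then has norm $O(\delta)$. Applying it to $P(Q\mid a,b)-P(Q\mid0,0)$ gives

$$
P(a,b,d_n)=P(a)P(b)\big(P(d_n\mid0,0)+O(\delta)\big).
$$

Thus $\Delta=O(\delta)$, and rescaling $\delta$ proves the volume bound. Divergence at $\lambda=K$ follows from $\int_0\delta^{-K-1}\delta^K\,d\delta=\infty$. ∎

### B.3. Proofs for Section 5

**Proof of Theorem 3.** By Hoeffding's inequality, all empirical marginal probabilities are within $t_N/4$ of their true values, except with probability $O(e^{-(\log N)^2/8})$. On this event, $|\widehat\Delta-\Delta|\le t_N$ for every triple.

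Choose $\lambda'\in(\lambda,K)$. By Theorem 2, Assumption 3 and a union bound, all persistent triples have $\Delta>2t_N$, except with probability $O(t_N^{\lambda'})=O(N^{-\lambda/2})$.

Suppose both events hold. A persistent triple stays persistent when its conditioning set grows, so it is marked. A non-persistent triple has a separating superset $\mathbf C'$. For that set, $\Delta=0$ and $\widehat\Delta\le t_N$, so the triple is not marked. By Proposition 1, $\widehat G=G$.

On $\mathcal I\cap\{\widehat G=G\}$ the two estimators coincide, and squared errors always lie in $[0,1]$. This proves the first assertion.

For the second, recall that on $\mathcal I$ the algorithm IDP returns a valid expression for $\psi$ (Jaber et al., 2019). The expression is built from cell probabilities by sums, products and ratios. It is therefore Lipschitz on the compact convex set of laws whose cells are all at least $\epsilon^{|\mathbf V|}/2$. The empirical law leaves this set with exponentially small probability, and its mean squared distance from $P$ is $O(1/N)$. Both bounds are uniform in $\theta$. Setting the estimator to $1/2$ when the expression is undefined gives $\mathcal R(T_N^G)=O(1/N)$. ∎

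**Proof of Corollary 1.** The lower bounds are Theorem 1. In part 1, apply Theorem 3 with $k=2$ and the plug-in estimator. The risk is $O(N^{-\lambda/2})$ for every $\lambda<1$. In part 2, we have $K\ge3$, so we may take $\lambda=5/2$. The difference from the oracle risk is then $O(N^{-5/4})=o(1/N)$, and the plug-in oracle has risk $O(1/N)$. ∎
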